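# The Span of Attention: Capacity of Wide Compositions of Threshold Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gating combines threshold units through a Boolean operator. Baldi and Vershynin showed that when the operator depends on all of its $k$ arguments, and $k$ is small compared to the number $n$ of inputs, the capacities of the units add up. We ask how many units such an operator is guaranteed to make use of when $k$ is large. For threshold gates of fixed degree $d$ and $k\le 2^{2^{o(n)}}$, the answer is of order $\min\{k,\ n^d+\log k\}$. It is asymptotic to $k$ if and only if $k=o(n^d)$, and it is asymptotic to $\log_2k$ when $\log k\gg n^d$. For linear gates and large $k\le n$, the worst-case loss of capacity is $\Theta(k^2n)$ bits, so the lower bound of Baldi and Vershynin has the optimal order of loss. We also show that multiplexing, a technique introduced for lower bounds, bounds the capacity of every operator from above as well. The main geometric step is that the sign patterns taken by threshold gates on large subsets of the cube come from matrices of small rank.

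*"Millions of items of the outward order are present to my senses which never properly enter into my experience."* William James, Principles of Psychology (1890).

## 1. Introduction

A circuit can be wired to very many units and still be able to attend to only a few of them. How many of its units can it really use? We study this question for the gating circuits of Baldi and Vershynin [6], in which $k$ threshold gates read the same $n$ inputs and a Boolean operator $B$ combines their outputs. Output gating is the case where $B$ is a product. The operator is *irreducible* if it depends on each of its arguments.

The Composition Theorem of [6] implies that, for $k=o(n)$, every irreducible operator gives asymptotically $k$ times the capacity of one gate. Its proof uses multiplexing: $k-1$ inputs serve as attention bits that select one gate and hold the others constant. Hence it says nothing when $k>n$, although layers wider than their input are common. A remark in the Appendix of [6] suggests that $\lceil\log_2k\rceil$ attention bits would suffice. If so, capacities would add up for all $k=2^{o(n)}$.

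This is true for OR [4]. We show that it is false in general. The worst operators need $\Theta(k^{1/d})$ attention bits for gates of degree $d$, and the guaranteed capacity stays at the same order of magnitude over an exponentially long range of $k$. The theorems of [6] are not affected.

The capacity of a single gate is well understood [5, 10, 18], with recent refinements by Xie [17] and Anthony [3]. For an arbitrary operator we know of no estimate beyond [6]. Our question resembles the problem of how small a complexity measure can be for a function that depends on all its variables. From that literature we borrow an argument of Simon [12], and the idea of address functions with encoded addresses, used by Ambainis and de Wolf [2]. Our counting of sign matrices follows Alon, Frankl and Rödl [1].

Section 2 recalls the capacity estimates we need. Section 3 bounds the capacity of any operator on both sides by multiplexing. Section 4 determines the order of the least possible capacity. Section 5 finds the exact range in which capacities add up, and the order of the loss for linear gates. Two geometric propositions are proved in the Appendix.

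## 2. Cardinal Capacity Review

### 2.1. Definitions

The degree $d\ge1$ is fixed, and implicit constants may depend on it. Put $D=\binom n{\le d}$. Let $\mathcal T(n)$ be the class of functions $\operatorname{sign}p$ on $\{\pm1\}^n$, where $p$ has degree at most $d$ and no zero on the cube. For $B:\{\pm1\}^k\to\{\pm1\}$, let
$$\mathcal T_B(n)=\{B(f_1,\dots,f_k): f_j\in\mathcal T(n)\}.$$
The capacities of these classes are $C(n)=\log_2|\mathcal T(n)|$ and $C_B(n)=\log_2|\mathcal T_B(n)|$. We define the *effective number of gates*, and its worst case, by
$$E_B(n)=\frac{C_B(n)}{C(n)}\le k,\qquad E(n,k)=\min_{B\text{ irreducible}}E_B(n).$$

Variable $i$ is *pivotal* at $z\in\{\pm1\}^k$ if flipping $z_i$ changes $B(z)$. This property depends only on the other coordinates of $z$. The *density* of $A\subset\{\pm1\}^n$ is $|A|/2^n$. We write $\Delta$ for Hamming distance, which is an affine function of each argument, and $H_2$ for binary entropy.

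### 2.2. Known Estimates

For a single gate [5, 18], and more precisely for a linear gate [10],
$$C(n)=nD(1+o(1)),\tag{2.1}$$
$$C(n)=n^2-n\log_2n+O(n)\qquad(d=1).\tag{2.2}$$
Let $\tau(A)$ be the number of restrictions of members of $\mathcal T(n)$ to $A$, with $\tau(\emptyset)=1$. For nonempty $A$, Cover's bound [8] gives
$$\tau(A)\le2\binom{|A|-1}{\le D-1}\le\binom{|A|}{\le D}.\tag{2.3}$$
The Composition Theorem [6] states that, for irreducible $B$ and $k\le n$,
$$k\,C(n-k+1)\le C_B(n)\le k\,C(n).\tag{2.4}$$

## 3. Multiplexing and Capacity

### 3.1. The Multiplexing Number

We first turn the technique of [4, 6] into a parameter of the operator. A set $S\subset\{1,\dots,k\}$ *can be multiplexed with $r$ bits* if there are addresses $a_i\in\{\pm1\}^r$, $i\in S$, and polynomials $q_1,\dots,q_k$ of degree at most $d$ such that, for every $i\in S$:

1. $q_j(a_i)=0$ if and only if $j=i$;
2. variable $i$ is pivotal when the other variables are set to $\operatorname{sign}q_j(a_i)$.

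Let $M_B(r)$ be the largest size of such a set. It is nondecreasing in $r$.

### 3.2. Multiplexing Bounds Capacity on Both Sides

The lower bound below is the argument of [6]. The upper bound is a converse to it.

**Theorem 3.1.** *For every operator $B$ in $k$ variables and all $0\le r<n$,*
$$M_B(r)\,C(n-r)\ \le\ C_B(n)\ \le\ M_B\big(n+\lceil\log_2k\rceil\big)\,\big(C(n)+\log_2k\big).$$
*In particular, for $k\le2^n$,*
$$\big(2^{-d-1}-o(1)\big)M_B(\lfloor n/2\rfloor)\le E_B(n)\le(1+o(1))M_B(2n).\tag{3.1}$$

*Proof.* Suppose $S$ can be multiplexed with $r$ bits. Choose any $f_j=\operatorname{sign}p_j\in\mathcal T(n-r)$ for $j\in S$, and put $p_j=1$ for $j\notin S$. For large $\lambda$, the functions
$$F_j(a,x)=\operatorname{sign}(\lambda q_j(a)+p_j(x))$$
lie in $\mathcal T(n)$. They satisfy $B(F_1,\dots,F_k)(a_i,x)=\pm f_i(x)$ for $i\in S$, with a sign that depends only on $i$. Thus the composition determines $(f_i)_{i\in S}$, which proves the lower bound.

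For the upper bound, let $F\in\mathcal T_B(n)$. Choose a representation $F=B(f_1,\dots,f_k)$ that minimizes $\sum_j|f_j^{-1}(1)|$, and let $S=\{j:f_j\not\equiv-1\}$. We claim that $S$ can be multiplexed with $n+L$ bits, where $L=\lceil\log_2k\rceil$.

For $j\in S$ write $f_j=\operatorname{sign}p_j$. After perturbing its linear coefficients, we may assume that $p_j$ is injective on the cube. Let $x_j$ be the point where $p_j$ takes its least positive value. The polynomial $p_j-p_j(x_j)$ vanishes at $x_j$ and has sign $f_j$ everywhere else. Hence changing $f_j$ to $-1$ at $x_j$ alone gives another threshold gate. By minimality, this change alters $F$. So variable $j$ is pivotal at $(f_1(x_j),\dots,f_k(x_j))$.

Choose distinct $b_j\in\{\pm1\}^L$, $j\in S$, and put $a_j=(x_j,b_j)$. For small $\varepsilon>0$, define
$$q_j(x,b)=p_j(x)-p_j(x_j)+\varepsilon\Delta(b,b_j)\quad(j\in S),\qquad q_j=-1\quad(j\notin S).$$
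Then $q_i(a_i)=0$ for $i\in S$. Let $i,j\in S$ be distinct. If $x_i\ne x_j$, then $q_j(a_i)$ has sign $f_j(x_i)$ because $\varepsilon$ is small. If $x_i=x_j$, then $q_j(a_i)>0$ and $f_j(x_i)=1$. This proves the claim.

Thus every $F$ has a representation in which at most $M=M_B(n+L)$ gates differ from $-1$. Therefore $|\mathcal T_B(n)|\le\binom kM|\mathcal T(n)|^M$. Finally, (3.1) follows from (2.1). ∎

### 3.3. Two Multiplexers Present in Every Irreducible Operator

The first construction extends the sparse encoding of [6] to degree $d$.

**Lemma 3.2.** *If $B$ is irreducible, then $M_B(r)\ge\min\{k,\binom r{\le d}\}$.*

*Proof.* Polynomials of degree at most $d$ take arbitrary values on a Hamming ball of radius $d$. Indeed, in $0/1$ coordinates the matrix of monomial values on the ball is triangular with unit diagonal. Give the chosen variables distinct addresses in this ball. For each chosen $i$, take a point $z^{(i)}$ at which $i$ is pivotal. Interpolate the values $q_i(a_i)=0$ and $q_j(a_i)=z^{(i)}_j$ for $j\ne i$. ∎

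The second construction shows that dense encoding always works for about $\log_2k$ of the variables.

**Lemma 3.3.** *Let $B$ be irreducible, $k\ge3$, and $s=\lceil\log_2k-\log_2(1+\log_2k)\rceil$. Then $M_B(1+\lceil\log_2s\rceil)\ge s$.*

*Proof.* The first step is Simon's argument [12]. Call an edge of $\{\pm1\}^k$ sensitive if $B$ differs at its two ends. Say that a sensitive edge in direction $i$ *sees* $j\ne i$ if $j$ is pivotal at one or both of its ends. Let $\sigma$ be the largest number of variables seen by a sensitive edge.

Let $P_i\ne\emptyset$ be the set of points where $i$ is pivotal, and let $z\in P_i$. Flipping coordinate $i$ keeps $z$ in $P_i$. So does flipping any coordinate not seen by the edge at $z$ in direction $i$. Thus $P_i$ induces a subgraph of minimum degree at least $k-\sigma$.

A nonempty subgraph of the cube with minimum degree at least $g$ has at least $2^g$ vertices: split it along a nonconstant coordinate and induct. Each point lies in at most $\sigma+1$ of the sets $P_i$. Hence $k2^{k-\sigma}\le(\sigma+1)2^k$, which gives $\sigma\ge s$.

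Now take a sensitive edge at $z$, in direction $i$, that sees a set $S$ of $s$ variables. Give these variables distinct names $b_j\in\{\pm1\}^{\lceil\log_2s\rceil}$. Let $u_j$ be the $i$-th coordinate of an end at which $j$ is pivotal. Then $S$ is multiplexed by the addresses $a_j=(u_j,b_j)$ and the polynomials
$$q_i(u,b)=u,\qquad q_j(u,b)=z_j\Delta(b,b_j)\ \ (j\in S),\qquad q_j=z_j\ \ \text{otherwise.}\qquad∎$$

## 4. Capacity of Wide Compositions: Saturation

### 4.1. Lookup Operators

Our extremal operators are hard attention heads with fixed keys. Given distinct keys $c_1,\dots,c_m\in\{\pm1\}^\ell$, a query $u\in\{\pm1\}^\ell$ and values $y\in\{\pm1\}^m$, define
$$\Lambda(u,y)=\begin{cases}y_i&\text{if }u=c_i,\\-1&\text{if $u$ is not a key.}\end{cases}$$
This operator in $k=\ell+m$ variables is irreducible. Indeed, $y_i$ is pivotal exactly when $u=c_i$, and every query variable is pivotal at $u=c_1$, $y=(1,-1,\dots,-1)$.

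Once the $\ell$ query gates are chosen, let $A_i$ be the set of inputs on which they output $c_i$. We call the disjoint sets $A_i$ the *cells*. The $i$-th value gate matters only on $A_i$, so
$$C_\Lambda(n)\le\ell\,C(n)+\max_{\text{query gates}}\ \sum_{i=1}^m\log_2\tau(A_i).\tag{4.1}$$

For long random keys, only a few cells can be nonempty.

**Lemma 4.1.** *Let $t>2D$ be an integer, and let*
$$\ell=\left\lceil\frac{\log_2k+n+2}{1-H_2(D/t)}\right\rceil.$$
*Then $E(n,k)\le\ell+t$.*

*Proof.* We may assume $k>\ell+t$. Choose a uniformly random sequence of $m=k-\ell\le2^\ell$ distinct keys.

Consider the $t\times\ell$ matrices obtained by evaluating $\ell$ gates at $t$ distinct inputs. By (2.3), there are at most $2^{nt}2^{\ell tH_2(D/t)}$ of them. A specified list of $t$ keys equals a given matrix with probability at most
$$\prod_{i=0}^{t-1}(2^\ell-i)^{-1}\le\frac{t^t}{t!}\,2^{-\ell t}\le(e2^{-\ell})^t.$$
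Hence the probability that some choice of query gates has $t$ nonempty cells is at most
$$\Big(k\,2^n\,e\,2^{-\ell(1-H_2(D/t))}\Big)^t\le(e/4)^t<1.$$
Fix keys for which this does not happen, and apply (4.1). ∎

### 4.2. The Least Possible Capacity

**Theorem 4.2 (Saturation).** *Let $n\to\infty$ and $1\le k\le2^{2^{o(n)}}$. Then*
$$E(n,k)=\Theta\big(\min\{k,\ n^d+\log k\}\big).$$
*Moreover, $E(n,k)\sim k$ if $k=o(n^d)$, and $E(n,k)\sim\log_2k$ if $(\log k)/n^d\to\infty$.*

*Proof.* The upper bound on the order follows from $E(n,k)\le k$ and Lemma 4.1 with $t=4D$.

Theorem 3.1 and Lemma 3.2, with $r=\lfloor n/2\rfloor$, give $E(n,k)=\Omega(\min\{k,n^d\})$. This is the required lower bound when $\log k\le n^d$. When $\log k>n^d$ we use Lemma 3.3, which needs only $O(\log\log k)=o(n)$ bits. By Theorem 3.1 and (2.1),
$$E(n,k)\ge(1-o(1))\log_2k.\tag{4.2}$$
This establishes the order.

If $k=o(n^d)$, Lemma 3.2 multiplexes all the variables with $O(k^{1/d})=o(n)$ bits, so $E(n,k)\sim k$. If $(\log k)/n^d\to\infty$, take $t=\lceil\sqrt{D\log_2k}\,\rceil$ in Lemma 4.1. Then $D/t\to0$ and $n+t=o(\log k)$. So $\ell+t\sim\log_2k$, which matches (4.2). ∎

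Table 1 displays the result for linear gates.

| Number of gates | Least capacity of an irreducible composition |
|---|---|
| $k=o(n)$ | $kn^2(1+o(1))$ |
| $\Omega(n)\le k\le2^{O(n)}$ | $\Theta(n^3)$ |
| $n\ll\log k\le2^{o(n)}$ | $n^2\log_2k\,(1+o(1))$ |

*Table 1. The three regimes for $d=1$.*

*Remark 4.3.* The two sides of (3.1) can be far apart at a given $n$, because capacity can jump. Take $d=1$, $k=2^n$ and $t=4D$ in Lemma 4.1. Then $\ell=O(n)$ and $E_\Lambda(n)=O(n)$. However, $\ell$ bits multiplex all the values: take $a_i=c_i$, use the coordinate functions for the query, and use $\Delta(\cdot,c_i)$ for $y_i$. Hence $E_\Lambda(2\ell)\ge(1/4-o(1))2^n$. A constant factor in the number of inputs takes the effective number of gates from linear to exponential.

## 5. Capacity of Wide Compositions: Sharp Range and Sharp Loss

Theorem 4.2 does not decide what happens when $k$ is a small multiple of $n^d$. In that range every key can be reached, by the interpolation in Lemma 3.2. Capacity is lost nevertheless, because most cells are forced to be small.

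### 5.1. Keys That Are Far from Low Rank

The next lemma is a standard variant of the counting argument in [1]. See also the discussion of sign-rank rigidity in [7].

**Lemma 5.1.** *There is an absolute constant $\rho>0$ with the following property. For all large $k$, with $m=\lfloor k/2\rfloor$ and $\ell=k-m$, there are distinct keys $c_1,\dots,c_m\in\{\pm1\}^\ell$ such that: if the rows of $\Theta$ are any $\lceil m/2\rceil$ of the keys, and a real matrix $Y$ satisfies $\Theta_{ij}Y_{ij}>0$ in at least three quarters of the positions, then $\operatorname{rank}Y>\rho k$.*

*Proof.* The matrices in question have $N=\lceil m/2\rceil\ell\ge k^2/10$ entries. A matrix of rank at most $\rho k$ is a product of two factors with $v\le\rho k^2\le10\rho N$ entries in total. Perturbing the factors removes zero entries and preserves all other signs.

By Warren's theorem [16], $N$ quadratic polynomials in $v\le N$ variables have at most $(8eN/v)^v$ sign patterns without zeros. For small $\rho$, this is at most $e^{N/16}$.

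Choose the keys independently and uniformly. By Hoeffding's inequality, a given selection of keys agrees with a given pattern in at least $3N/4$ positions with probability at most $e^{-N/8}$. The probability of failure, including repeated keys, is therefore at most $2^me^{-N/16}+m^22^{-\ell}<1$. ∎

Let $\Lambda_k$ be the lookup operator with these keys. It does not depend on $n$ or $d$.

### 5.2. Large Cells Have Low Rank

In the next two propositions, $A_1,A_2,\dots$ are disjoint subsets of $\{\pm1\}^n$. The polynomials $p_1,\dots,p_\ell$ have degree at most $d$, and $p_j$ has a constant sign $\Theta_{ij}\in\{\pm1\}$ on $A_i$. No bound on $\ell$ and no margin is assumed.

**Proposition 5.2.** *For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,d)\in(0,1/2]$ such that the following holds for large $n$. If every $A_i$ has density at least $e^{-\delta n}$, then there is a matrix $Y$ of rank at most $\varepsilon D$ with $\Theta_{ij}Y_{ij}>0$ for all $i,j$.*

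For linear gates, allowing some errors gives a bound independent of $n$.

**Proposition 5.3.** *Let $d=1$, $h\ge1$ and $0<\varepsilon<1$. If every $A_i$ has density at least $e^{-h}$, then there is a matrix $Y$ of rank at most $K_0h/\varepsilon$ with $\Theta_{ij}Y_{ij}>0$ in at least a fraction $1-\varepsilon$ of the positions. Here $K_0$ is an absolute constant.*

Both are proved in the Appendix.

### 5.3. The Limits of Composition

**Theorem 5.4 (Sharp composition).**

*(a) The number of bits needed to multiplex all the variables of an irreducible operator in $k$ variables is $\Theta(k^{1/d})$ in the worst case, as $k\to\infty$.*

*(b) As $n\to\infty$, we have $E(n,k)\sim k$ if and only if $k=o(n^d)$.*

*(c) Let $d=1$. There is an absolute constant $k_0$ such that, uniformly for $k_0\le k\le n$,*
$$\min_{B\text{ irreducible}}C_B(n)=k\,C(n)-\Theta(k^2n).$$

*Proof.* (a) Lemma 3.2 gives the upper bound. Suppose that $r$ bits multiplex all the variables of $\Lambda_k$. Since $y_i$ is pivotal only at the query $c_i$, the query polynomials take the signs $c_i$ at the address of $y_i$. The matrix of these values has rank at most $\binom r{\le d}$. Lemma 5.1 gives $\binom r{\le d}>\rho k$.

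(b) Sufficiency is part of Theorem 4.2. For necessity, pass to a subsequence on which $k\ge\alpha D$ for some fixed $\alpha>0$. Take $\delta$ from Proposition 5.2 with $\varepsilon=\rho\alpha$, and consider any query gates for $\Lambda_k$.

If $\lceil m/2\rceil$ cells had density at least $e^{-\delta n}$, their keys would be the signs of a matrix of rank at most $\rho\alpha D\le\rho k$. This contradicts Lemma 5.1. So at least $m/2\ge k/5$ cells have density below $e^{-\delta n}$. For each such cell $A$ and large $n$, (2.3) and (2.1) give
$$\log_2\tau(A)\le D\log_2(|A|+1)\le(1-\delta)nD\le(1-\delta/2)\,C(n).$$
By (4.1), $E_{\Lambda_k}(n)\le(1-\delta/10)k$.

(c) By (2.2), $C(n)-C(n-k+1)\le2kn+O(n)$. So (2.4) bounds the loss by $O(k^2n)$ for every irreducible $B$.

For the reverse bound, let $h=\beta k$ with $\beta=\min\{1/2,\rho/(4K_0)\}$. For large $k_0$ we have $h\ge1$ and $e^{-h}2^n\ge n$. Apply Proposition 5.3 with $\varepsilon=1/4$, together with Lemma 5.1. As in (b), for any query gates at least $k/5$ cells of $\Lambda_k$ have density below $e^{-h}$. For each such cell $A$, (2.3) gives
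$$\tau(A)\le2\big(e\cdot e^{-h}2^n/n\big)^n.$$
By (2.2), and for large $k_0$,
$$\log_2\tau(A)\le C(n)-hn+O(n)\le C(n)-hn/2.$$
Now (4.1) yields $C_{\Lambda_k}(n)\le kC(n)-\beta k^2n/10$. ∎

*Remark 5.5.* By (c), the quantity $n-k+1$ in (2.4) cannot be replaced by $n-o(k)$ for linear gates. The cost of the sparse encoding in [6] is therefore necessary up to a constant factor, whatever method of proof is used.

## 6. Conclusion

An operator that depends on all of its gates is guaranteed their full capacity exactly when it has $o(n^d)$ of them, that is, far fewer gates than one gate has weights. Beyond this point the guarantee stays at the order of $n^d$ gates until $\log k$ exceeds $n^d$. The extremal examples are lookup heads whose queries cannot reach most of their keys. For every operator with at most $2^n$ arguments, the effective number of gates is determined by multiplexing, up to constant factors in its value and in the number of input bits.

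Three questions remain open here. We have not determined the constant in the middle regime of Theorem 4.2. For $d\ge2$ we know the range in which capacities add up, but not the order of the loss within it. Finally, our keys are random, and we have no explicit ones.

## 7. Appendix: Detailed Proofs of Propositions 5.2 and 5.3

In both proofs, $X$ denotes a uniform random point of the cube under consideration, and $\|\cdot\|$ is the Euclidean norm.

### 7.1. Polynomial Gates

We use two known results.

- *Talagrand's inequality* [13]. If $A\subset\{\pm1\}^N$ has density $\alpha>0$, then $\mathbb E\exp(\operatorname{dist}(X,\operatorname{conv}A)^2/16)\le1/\alpha$.
- *Gordon's escape theorem* [9], in the form of [15, Theorem 9.4.7]. Let $W\subset S^{N-1}$ have Gaussian width $\omega=\mathbb E\sup_{w\in W}\langle w,g\rangle$, where $g$ is standard Gaussian. If $G$ is an $r\times N$ standard Gaussian matrix and $r\ge K'\omega^2$, then $\ker G$ meets $W$ with probability at most $2e^{-cr}$. The constants $K',c>0$ are absolute.

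Together they show that a random subspace meets the convex hull of a large set.

**Lemma 7.1.** *For every $\eta\in(0,1)$ there is $\delta_0>0$ with the following property. Let $A\subset\{\pm1\}^N$ have density at least $e^{-\delta_0N}$, and let $U$ be the row space of a $\lceil\eta N\rceil\times N$ standard Gaussian matrix. Then*
$$\mathbb P(U\cap\operatorname{conv}A=\emptyset)\le2e^{-c\eta N}.$$

*Proof.* Let $W$ be the set of unit vectors $w$ with $\langle w,x\rangle\le0$ for all $x\in A$. If $U$ misses $\operatorname{conv}A$, then $U^\perp$ meets $W$, by separation. So we may assume $W\neq\emptyset$, and it suffices to bound its width.

The function $\psi(v)=\sup_{w\in W}\langle w,v\rangle$ is convex, positively homogeneous, $1$-Lipschitz, and nonpositive on $\operatorname{conv}A$. Talagrand's inequality and Jensen's inequality give $\mathbb E\psi(X)\le4\sqrt{\delta_0N}$.

Obtain $g'$ from $g$ by setting to zero the coordinates larger than $L$ in absolute value. Independent random rounding of the coordinates of $g'/L$ produces a uniform $X$ with $\mathbb E[X\mid g]=g'/L$. By convexity, $\mathbb E\psi(g')\le L\,\mathbb E\psi(X)$. Therefore
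$$\mathbb E\psi(g)\le4L\sqrt{\delta_0N}+\big(N\,\mathbb E\,g_1^2\mathbf 1_{|g_1|>L}\big)^{1/2}.$$
Choose $L$ large, and then $\delta_0$ small, so that this is at most $\sqrt{\eta N/K'}$. The escape theorem completes the proof. ∎

To pass to degree $d$, we apply the lemma to one block of variables at a time.

*Proof of Proposition 5.2.* Let $\phi(x)=(x^S)_{|S|\le d}\in\mathbb R^D$ be the vector of multilinear monomials. It suffices to find a subspace $V$ of dimension at most $\varepsilon D$ that contains a point $v_i\in\operatorname{conv}\phi(A_i)$ for every $i$. Indeed, write $p_j=\langle\pi_j,\phi\rangle$ on the cube. Then $Y_{ij}=\langle\pi_j,v_i\rangle$ has sign $\Theta_{ij}$, and $\operatorname{rank}Y\le\dim V$.

*Step 1: the subspace.* Let $R\ge2$ be a constant. Split the coordinates into blocks $I_1,\dots,I_R$ whose sizes differ by at most one. Let $U_b\subset\mathbb R^{I_b}$ be independent random subspaces as in Lemma 7.1, with $\eta=1/R$.

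For each $b$ and each $S\subset I_1\cup\dots\cup I_{b-1}$ with $|S|\le d-1$, impose on $v\in\mathbb R^D$ the condition
$$(v_{S\cup\{u\}})_{u\in I_b}\in U_b.\tag{7.1}$$
Let $V$ be the space of solutions. Different conditions involve disjoint sets of coordinates. For large $n$, the constrained coordinates therefore contribute at most $2D/R$ to $\dim V$.

An unconstrained coordinate is indexed by the empty set, or by a set with two elements in one block. For large $n$ there are at most
$$1+R\binom{\lceil n/R\rceil}2\binom n{\le d-2}=O(D/R)$$
of these, where the second term is zero if $d=1$. Fix $R$ so that $\dim V\le\varepsilon D$ for all large $n$, and put
$$\delta=\min\{1/2,\ \delta_0/(3R),\ c/(3R^2)\}.$$

*Step 2: good prefixes.* Fix $A=A_i$. We define sets $G_b\subset\{\pm1\}^{I_1\cup\dots\cup I_b}$ backwards, starting from $G_R=A$. A prefix $y$ belongs to $G_{b-1}$ if $U_b$ meets the convex hull of its fiber
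$$\{x\in\{\pm1\}^{I_b}:(y,x)\in G_b\}.$$
The set $G_b$ depends only on $U_{b+1},\dots,U_R$, so it is independent of $U_b$.

Put $\beta_b=4^{b-R}e^{-\delta n}$. Condition on $U_{b+1},\dots,U_R$, and suppose that $G_b$ has density at least $\beta_b$. Then at least a fraction $\beta_b/2$ of the prefixes have fibers of density at least $\beta_b/2$.

For large $n$ we have $|I_b|\ge n/(2R)$, and hence $\beta_b/2\ge e^{-\delta_0|I_b|}$. By Lemma 7.1, each of these prefixes fails to lie in $G_{b-1}$ with probability at most $2e^{-cn/(2R^2)}$. By Markov's inequality, at least half of them lie in $G_{b-1}$, except with probability $4e^{-cn/(2R^2)}$. In that case $G_{b-1}$ has density at least $\beta_b/4=\beta_{b-1}$.

So $G_0$ contains the empty prefix, except with probability $4Re^{-cn/(2R^2)}$. The sets $A_i$ are disjoint, so there are at most $e^{\delta n}$ of them. For large $n$, a union bound gives one choice of $U_1,\dots,U_R$ that works for them all.

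*Step 3: the moments.* Generate a random point $Z\in A$ block by block. Given a prefix in $G_{b-1}$, draw $Z_{I_b}$ from a distribution on its fiber whose mean lies in $U_b$. The new prefix lies in $G_b$, so the process can continue. For $S$ as in (7.1),
$$\mathbb E\big[Z^SZ_{I_b}\big]=\mathbb E\Big[Z^S\,\mathbb E\big[Z_{I_b}\mid Z_{I_1},\dots,Z_{I_{b-1}}\big]\Big]\in U_b.$$
Thus $\mathbb E\phi(Z)$ lies in $V\cap\operatorname{conv}\phi(A)$. ∎

### 7.2. Linear Gates

Again we use two known results.

- *A small ball estimate*, due to Latała, Mankiewicz, Oleszkiewicz and Tomczak-Jaegermann; see [11, Corollary 2.4]. If $Q$ is an orthogonal projection of rank $q$, then $\mathbb P(\|QX-y\|<\sqrt q/2)\le2e^{-c_1q}$ for every $y$. The constant $c_1>0$ is absolute.
- *The negative second moment identity* [14, Lemma A.4]. If a matrix of full row rank has singular values $\sigma_l$, then $\sum_l\sigma_l^{-2}=\sum_jd_j^{-2}$, where $d_j$ is the distance from row $j$ to the span of the other rows.

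The next lemma says that affine functions that are small on a large set can be steep in only a few independent directions.

**Lemma 7.2.** *There are absolute constants $K,K_1\ge1$ with the following property. Let $A$ have density at least $e^{-h}$, where $h\ge1$. Let $p_j(x)=b_j+\langle w_j,x\rangle$, $1\le j\le s$, be such that the average of each $|p_j|$ over $A$ is at most $1$. If each $w_j$ is at distance greater than $K$ from the span of the others, then $s\le K_1h$.*

*Proof.* Choose $\eta\in(0,1/2]$ with $2^{H_2(\eta)}\le e^{c_1/8}$, and let $K=17/\eta$. By Markov's inequality, at least half of the points of $A$ satisfy $\sum_j|p_j(x)|\le2s$. For each such point there is a set $J$, omitting at most $\eta s$ indices, such that
$$|p_j(x)|\le2/\eta\quad\text{for all }j\in J.\tag{7.2}$$
There are at most $2^{H_2(\eta)s}\le e^{c_1s/8}$ possible sets $J$.

Fix $J$. The matrix with rows $w_j$, $j\in J$, has full row rank $|J|\ge s/2$, and its singular values satisfy $\sum_l\sigma_l^{-2}\le s/K^2$. So at most $s/4$ of them are at most $K/2$, and $q\ge s/4$ of them exceed $K/2$. Let $Q$ project onto the span of the corresponding $q$ right singular vectors. By the singular value decomposition, there is a fixed $y$ such that
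$$\Big(\sum_{j\in J}p_j(x)^2\Big)^{1/2}\ge\frac K2\|Qx-y\|\quad\text{for all }x.$$
Hence (7.2) implies $\|Qx-y\|\le4\sqrt s/17<\sqrt q/2$. By the small ball estimate, the points satisfying (7.2) have density at most $2e^{-c_1s/4}$.

Summing over $J$ gives $e^{-h}/2\le2e^{-c_1s/8}$. So $s\le8(h+\ln4)/c_1$. ∎

*Proof of Proposition 5.3.* Write $p_j(x)=b_j+\langle w_j,x\rangle$, and let $z_i$ be the barycenter of $A_i$. We first recall the usual level-one bound. By Jensen's inequality,
$$e^{\|z_i\|^2}\le e^h\,\mathbb E\,e^{\langle z_i,X\rangle}\le e^{h+\|z_i\|^2/2},$$
so $\|z_i\|^2\le2h$.

Draw indices $j_1,j_2,\dots$ independently and uniformly from $\{1,\dots,\ell\}$. Let $P_t$ be the orthogonal projection onto the span of $w_{j_1},\dots,w_{j_{t-1}}$. The matrix
$$Y^{(t)}_{ij}=p_j(P_tz_i)$$
has rank at most $t$. We bound its expected number of sign errors, one row at a time.

Fix $i$. Since $p_j$ has constant sign on $A_i$, the number $p_j(z_i)$ has sign $\Theta_{ij}$, and $|p_j(z_i)|$ is the average of $|p_j|$ over $A_i$. Rescale each $p_j$ by a positive factor so that $|p_j(z_i)|=1$. This changes neither the projections nor any signs.

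Put $r_t=(I-P_t)w_{j_t}$. Then
$$p_{j_t}(z_i)-p_{j_t}(P_tz_i)=\langle r_t,z_i\rangle.$$
The index $j_t$ is uniform and independent of $P_t$. So the expected fraction of errors in row $i$ of $Y^{(t)}$, counting zeros as errors, is at most $\mathbb P(|\langle r_t,z_i\rangle|\ge1)$. We split this event according to the length of $r_t$.

*Long residuals.* By Lemma 7.2, at most $K_1h$ of the vectors $w_{j_1},\dots,w_{j_t}$ are at distance greater than $K$ from the span of the other $t-1$. By exchangeability, $\mathbb P(\|r_t\|>K)\le K_1h/t$.

*Short residuals.* The vectors $r_t$ are mutually orthogonal. By Bessel's inequality, at most $K^2\|z_i\|^2\le2K^2h$ indices $t$ satisfy both $\|r_t\|\le K$ and $|\langle r_t,z_i\rangle|\ge1$.

Consequently, for every row $i$ and every $N\ge1$,
$$\frac1N\sum_{t=N+1}^{2N}\mathbb P\big(|\langle r_t,z_i\rangle|\ge1\big)\le\frac{(K_1+2K^2)h}N.$$
Take $N=\lceil(K_1+2K^2)h/\varepsilon\rceil$ and average over the rows. For some $t\le2N$ and some outcome of the indices, $Y^{(t)}$ has errors in at most a fraction $\varepsilon$ of the positions. The proposition follows with $K_0=4(K_1+2K^2)$. ∎
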